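# Deconvolution from Fourier-oscillating densities across gaps in the data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function of Sobolev smoothness $\beta$ on a cube in $\mathbb R^d$ is blurred by a known, bounded, compactly supported density. The result is observed in white noise, except on a known compact gap. We show that zeros of the Fourier transform of the blurring density can compensate for the gap. Suppose that the transform has a polynomial envelope and asymptotically periodic radial zeros of integer order $\mu$ and spacing $\pi/a$. Then the minimax rate for complete data is kept whenever the gap contains no $\mu+1$ collinear points whose distances are multiples of $2a$. For the $\mu$-fold self-convolved uniform density on a ball of radius $a$, and gaps inside the cube, this criterion is sharp up to boundary cases. If the interior of the gap contains such points, identifiability is lost for $d=1$. For $d\ge2$ the minimax rate becomes exactly $(\ln n)^{-2\beta}$, provided that the gap has a connected complement and inradius less than $\mu a$.

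**Keywords:** Berkson regression; image deblurring; integer distances; missing data; optimal convergence rates; statistical inverse problems.

**MSC:** 62G08; 62G07; 62H35; 44A12.

## 1. Introduction

Most deconvolution methods divide by the Fourier transform $g^{ft}(t)=\int e^{it\cdot x}g(x)dx$ of the error or blurring density $g$. Zeros of $g^{ft}$ therefore count as an obstacle, and they can indeed slow down the optimal rates; see Johnstone & Raimondo (2004) and Hall & Meister (2007). For a compactly supported target $f$, Meister (2008) bridges the zeros by polynomial extrapolation and obtains the classical rate up to a logarithm. Delaigle & Meister (2011) and Belomestny & Goldenshluger (2021) reach the classical rate itself under support or moment conditions.

In his results on deblurring and Berkson regression, Meister (2008) requires the observation window or the design to cover the whole support of $f*g$. Knowledge in the spatial domain is then used to fill holes in the Fourier domain. We ask the reverse question: *can the zeros of $g^{ft}$ fill holes in the spatial domain, and which holes?* Such holes arise from dead or saturated parts of a sensor, and from gaps in a design.

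Let $f$ be supported on $Q=[-\pi,\pi]^d$, and let $g$ be a bounded density with compact support. Let $I\supseteq Q+\operatorname{supp}g$ be compact. We observe

$$dY(x)=(f*g)(x)\,dx+n^{-1/2}dW(x),\qquad x\in D=I\setminus M, \tag{1}$$

where $dW$ is standard white noise and the *gap* $M$ is a known compact set. We call $g$ Fourier-oscillating (FO) if, as $|t|\to\infty$,

$$C_1\big|\sin(a|t|-\varphi)\big|^\mu-o(1)\ \le\ |t|^\nu|g^{ft}(t)|\ \le\ C_2\big|\sin(a|t|-\varphi)\big|^\mu+o(1), \tag{2}$$

with $a,C_1,C_2>0$, $\varphi\in\mathbb R$, $\nu>d/2$ and an integer $\mu\ge1$. This extends the condition of Meister (2008), where $d=1$, $\varphi=0$ and $a=\pi/\lambda$. The main example is the $\mu$-fold self-convolution $g_{a,\mu}$ of the uniform density on the ball of radius $a$, for which $\nu=\mu(d+1)/2$. With $\mu=1$, it is the boxcar for $d=1$ and the out-of-focus blur for $d=2$.

The answer is arithmetic. A *chain* is a set of $\mu+1$ distinct collinear points whose mutual distances are integer multiples of $2a$. For any FO density, a gap without a chain does not affect the minimax rate. For $g=g_{a,\mu}$, $d\ge2$ and gaps $M\subseteq Q$ with connected complement, we obtain the following orders of the minimax mean integrated squared error (MISE) over a Sobolev ball of smoothness $\beta$.

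| Gap $M$ | Minimax MISE |
|---|---|
| contains no chain | $n^{-2\beta/(2\beta+2\nu+d)}$ |
| interior contains a chain, inradius $<\mu a$ | $(\ln n)^{-2\beta}$ |
| inradius $>\mu a$ | $1$ (not identifiable) |

Thus a defocused picture can lose a disc of almost the full blur diameter at no cost in the rate. Two arbitrarily small discs, one blur diameter apart, make the rate logarithmic.

Several earlier results are related. For $d=1$, the bridging of one short interval is implicit in the inversion formulas for uniform errors, which start from either end of the line (Groeneboom & Jongbloed (2003), Belomestny & Goldenshluger (2021)). Pensky (2013) derives deconvolution rates for design densities with isolated zeros, and Simões et al. (2016) give algorithms for unobserved pixels. Spectral zeros serve as parity checks in coding theory (Wolf (1983)).

The closest work is in integral geometry. For means over spheres or balls of one radius, John (1955), Volchkov (2003) and Agranovsky & Kuchment (2011) prove local uniqueness and support theorems. Our logarithmic upper bound is a quantitative form of that uniqueness, with the optimal modulus. Stefanov & Uhlmann (2012) show that singularities can cancel under the circular Radon transform, and our lower bound uses such a cancellation with exponential accuracy. To our knowledge, neither the chain criterion nor the resulting rates have appeared before.

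Section 2 describes the estimator and the basic stability inequality. The rates are given in Section 3. Section 4 counts the dead spots that a defocused picture tolerates, and treats Berkson regression and density deconvolution. Section 5 contains the proofs.

## 2. Methodology

We write $\|\cdot\|$ for the $L_2(\mathbb R^d)$-norm, $\langle t\rangle=(1+|t|^2)^{1/2}$, and
$$|u|_s^2=\int\langle t\rangle^{2s}|u^{ft}(t)|^2dt .$$
Fix $\beta>0$. Let $H^\beta(Q)$ be the Sobolev space of restrictions to $Q$, with norm $\|\cdot\|_\beta$. Its elements are extended by zero, so jumps at the boundary of $Q$ are allowed. Our function class is
$$\mathcal F=\{f\in H^\beta(Q)\text{ real}:\ \|f\|_\beta\le L\},\qquad L>0 .$$
Generic positive constants $c,C$ may depend on $g,M,I,\beta,L,d$, but not on $n$ or $f$. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$.

Let $Au$ be the restriction of $u*g$ to $\mathbb R^d\setminus M$. By (2), $\|Au\|\le C|u|_{-\nu}$. For the upper bounds we assume only that the data provide, for each $v\in L_2(D)$, a statistic $\hat Y(v)$ with

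$$E\big|\hat Y(v)-\langle Af,v\rangle\big|^2\le Cn^{-1}\|v\|^2. \tag{3}$$

In model (1) we take $\hat Y(v)=\int v\,dY$.

The operator $A:H^\beta(Q)\to L_2(D)$ is compact. Let $Ae_k=s_kv_k$ be its singular system, with $s_1\ge s_2\ge\dots>0$. We use Tikhonov's estimator

$$\hat f=\sum_k\frac{s_k}{s_k^2+\alpha}\,\hat Y(v_k)\,e_k,\qquad \alpha=n^{-(2\beta+2\nu)/(2\beta+2\nu+d)}. \tag{4}$$

The same $\alpha$ serves in all regimes. The following lemma, which is of a standard type, reduces the upper bounds to inequalities for $A$.

**Lemma 1** *Assume (2) and (3). For every compact $M$,*

$$\sup_{f\in\mathcal F}E\Big(\alpha^{-1}\|A(\hat f-f)\|^2+\|\hat f-f\|_\beta^2\Big)\le C. \tag{5}$$

*Moreover, for all $u\in H^\beta(Q)$ and $T>0$,*

$$\|u\|^2\le C\int_{|t|\le T}|u^{ft}(t)|^2dt+CT^{-2\beta}\|u\|_\beta^2. \tag{6}$$

Chains enter as follows. Near a high frequency with direction $\omega$, the spheres on which the sine in (2) vanishes resemble parallel hyperplanes. By Poisson summation, they impose $\mu$ linear relations on the blurred function along each progression $x+2a\omega\mathbb Z$. The relations form a Vandermonde system, so they determine any $\mu$ missing values.

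They do not determine $\mu+1$ missing values. For integers $0=k_0<\dots<k_\mu$, the equations $\sum_jc_jk_j^l=0$, $0\le l<\mu$, have a solution with $c_0=1$. Hence

$$P(w)=\sum_{j=0}^\mu c_jw^{k_j}=(1-w)^\mu\tilde P(w),\qquad \tilde P(0)=1,\quad \deg\tilde P=k_\mu-\mu . \tag{7}$$

The next lemma makes the first observation rigorous, and the lower bounds rest on (7).

**Lemma 2** *Assume (2), and let the compact set $M$ contain no chain. For every $R>0$ there is a $C$ such that $|u|_{-\nu}\le C\|Au\|$ for all $u\in L_2(\mathbb R^d)$ supported on $\bar B(0,R)$.*

## 3. Convergence rates

We put $\mathrm{MISE}_n(\hat f,f)=E\|\hat f-f\|^2$. The minimax MISE over $\mathcal F$ in model (1) is denoted by $\mathcal R_n$.

**Theorem 1** *Let $g$ be a bounded, compactly supported density satisfying (2), and assume (3). If the compact set $M$ contains no chain, then estimator (4) satisfies*

$$\sup_{f\in\mathcal F}\mathrm{MISE}_n(\hat f,f)=O\big(n^{-2\beta/(2\beta+2\nu+d)}\big).$$

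*In model (1), $\mathcal R_n\ge c\,n^{-2\beta/(2\beta+2\nu+d)}$ for every $M$, including $M=\emptyset$.*

No regularity of $M$ is needed, and (2) concerns only the modulus of $g^{ft}$. For $d=1$ and $M=\emptyset$, the theorem removes the logarithmic factor from the deblurring result of Meister (2008).

Some oscillation is necessary. The Kullback–Leibler distance between the laws of (1) under $u$ and $0$ is $n\|Au\|^2/2$. So the two-point bound (Tsybakov (2009), Chapter 2) gives

$$\mathcal R_n\ge c\|u\|^2\qquad\text{whenever } u\in\mathcal F \text{ and } n\|Au\|^2\le1 . \tag{8}$$

Suppose that $g$ is $C^\infty$ away from the origin, like a smoothly truncated Laplace density, and that $M\subseteq Q$ has an interior point. Take $u(x)=cT^{-\beta}\chi(x)\cos(Tx_1)$ with $0\ne\chi\in C_c^\infty(\operatorname{int}M)$. Integration by parts gives $\|Au\|=O(T^{-k})$ for every $k$. Then (8), with $T=n^\varepsilon$, excludes every algebraic rate.

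We turn to gaps that contain a chain. For $d\ge2$, let $D_\infty$ be the unbounded component of $\mathbb R^d\setminus M$, and put
$$\varrho(M)=\max_x\operatorname{dist}(x,D_\infty).$$
If the complement of $M$ is connected, $\varrho(M)$ is the inradius of $M$.

**Lemma 3** *Let $d\ge2$ and $g=g_{a,\mu}$, and let $M$ be compact. If $\varrho(M)\le\mu a$, then $A$ is injective on $L_2(Q)$. If $\varrho(M)<\mu a$, then, for all $u\in L_2(Q)$ and $T\ge1$,*

$$\sup_{|t|\le cT}|u^{ft}(t)|\le Ce^{-cT}\big(\|u\|+e^T\|Au\|\big).$$

**Theorem 2** *Let $d\ge2$ and $g=g_{a,\mu}$, and let $M\subseteq Q$ be compact.*

*(a) If the interior of $M$ contains a chain, then $\mathcal R_n\ge c(\ln n)^{-2\beta}$ for large $n$.*

*(b) Assume (3). If $\varrho(M)<\mu a$, then estimator (4) satisfies $\sup_{f\in\mathcal F}\mathrm{MISE}_n(\hat f,f)=O\big((\ln n)^{-2\beta}\big)$. If $\varrho(M)=\mu a$, this supremum still tends to zero.*

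*(c) If $M$ contains a ball of radius greater than $\mu a$, then $f$ is not identifiable in model (1), and $\mathcal R_n\ge c$.*

For gaps with connected complement, two boundary cases remain in which we do not determine the rate: $\varrho(M)=\mu a$, and gaps that contain a chain while their interior does not. For unions of intervals on the line, there is a complete dichotomy.

**Theorem 3** *Let $d=1$ and $g=g_{a,\mu}$, and let $M\subseteq[-\pi,\pi]$ be compact.*

*(a) If the interior of $M$ contains a chain, then $f$ is not identifiable in model (1).*

*(b) Let $M$ be a finite union of intervals whose interior contains no chain. Under (3), estimator (4) satisfies $\sup_{f\in\mathcal F}\mathrm{MISE}_n(\hat f,f)=O\big(n^{-2\beta/(2\beta+2\mu+1)}\big)$.*

So such a union is harmless exactly when its interior covers no point of the circle $\mathbb R/2a\mathbb Z$ more than $\mu$ times. Its total length is then at most $2\mu a$.

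## 4. Applications

### 4.1. Defocused images with dead spots

Let $d=2$ and $g=g_{a,1}$ with $a=\pi/\lambda$, so that the picture is $\lambda$ blur diameters wide. A chain is now a pair of points at a positive integer distance, measured in blur diameters. Fix $\delta\in(0,1/2)$, and call a closed disc in $Q$ of diameter $2a\delta$ a *spot*.

The number of spots that can be tolerated is governed by a problem of Erdős. Let $N(X,\delta)$ be the largest number of points in a disc of radius $X$ whose mutual distances all differ from every integer by at least $\delta$. Konyagin (2001) proved $N(X,\delta)\le C_\delta X^{1/2}$ for $X\ge1$. Sárközy (1976) proved that, for each $\varepsilon>0$, there is a $\delta>0$ with $N(X,\delta)\ge X^{1/2-\varepsilon}$ for all large $X$.

**Corollary 1** *Consider model (1) as above, with $\lambda\ge1$ fixed as $n\to\infty$, and let $M$ be a union of $N$ disjoint spots.*

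*(a) If $N>C_\delta\lambda^{1/2}$, then $\mathcal R_n\asymp(\ln n)^{-2\beta}$, wherever the spots lie.*

*(b) Let $\varepsilon>0$. For sufficiently small $\delta$ and all sufficiently large $\lambda$, there is an arrangement of $N\ge\lambda^{1/2-\varepsilon}$ spots with $\mathcal R_n\asymp n^{-2\beta/(2\beta+5)}$.*

### 4.2. Berkson regression and density deconvolution

In Berkson regression one observes i.i.d. pairs $(X_j,Y_j)$ with $Y_j=f(X_j+\delta_j)+\eta_j$. Here $-\delta_j$ has density $g$ and is independent of $X_j$, while $E(\eta_j\mid X_j)=0$ and $E(\eta_j^2\mid X_j)\le C$. Suppose that the design density $f_X$ is known and bounded away from zero on $D$. It may vanish on $M$. The statistic
$$\hat Y(v)=\frac1n\sum_{j:\,X_j\in D}Y_j\,v(X_j)/f_X(X_j)$$
is unbiased for $\langle Af,v\rangle$. It satisfies (3), because $E(Y_j^2\mid X_j)\le2\|g\|_\infty\|f\|^2+C$.

In density deconvolution, $f$ is a density and $Y_1,\dots,Y_n$ are i.i.d. with density $f*g$. Suppose that the values falling into $M$ are lost, while $n$ is known. Then $\hat Y(v)=n^{-1}\sum_{j:\,Y_j\in D}v(Y_j)$ satisfies (3), since $f*g\le\|g\|_\infty$.

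Hence all upper bounds of Section 3 hold in both models. The lower bounds are claimed for model (1) only.

## 5. Proofs

**Proof of Lemma 1:** Divide $Q$ into $J^d$ equal cubes. Let $\Pi_J$ be the $L_2(Q)$-projection onto the piecewise polynomials of degree at most $\lceil\beta+\nu\rceil$. The standard approximation bound is
$$\|u-\Pi_Ju\|\le CJ^{-s}\|u\|_{H^s(Q)},\qquad s\in\{\beta,\nu\}.$$
Since $\int_Q(u-\Pi_Ju)v=\int_Q(u-\Pi_Ju)(v-\Pi_Jv)$, duality gives $|u-\Pi_Ju|_{-\nu}\le CJ^{-\beta-\nu}\|u\|_\beta$. The rank of $A\Pi_J$ is at most $CJ^d$, so $s_k\le Ck^{-(\beta+\nu)/d}$.

Write $f=f_0+\sum f_ke_k$ with $Af_0=0$, and $\hat Y(v_k)=s_kf_k+\xi_k$. The $k$th coefficient of $\Delta=\hat f-f$ is $(s_k\xi_k-\alpha f_k)/(s_k^2+\alpha)$. Therefore
$$E\big(\|A\Delta\|^2+\alpha\|\Delta\|_\beta^2\big)\le2\alpha L^2+\frac Cn\sum_k\frac{s_k^2}{s_k^2+\alpha}\le 2\alpha L^2+\frac Cn\,\alpha^{-d/(2\beta+2\nu)}\le C\alpha .$$
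This proves (5) and the convergence of the series (4).

For (6) we may assume that $T$ is large. Put $v=\Pi_Ju$. Equivalence of norms for polynomials on each cube gives $\|v(\cdot+y)-v\|^2\le CJ|y|\,\|v\|^2$. Averaging over $|y|\le1/T$ and using Parseval's identity, we obtain
$$\int_{|t|>T}|v^{ft}|^2\le C\,\frac JT\int|v^{ft}|^2 .$$
Choose $J\asymp T$ so that $CJ/T\le1/2$. Then $\|v\|^2\le C\int_{|t|\le T}|v^{ft}|^2$, and (6) follows from $\|u-v\|\le CT^{-\beta}\|u\|_\beta$. ∎

**Proof of Lemma 2:** We take limits of translates in the Fourier domain, as in Beurling's theory of sampling (Beurling (1989)). Then we apply a compactness–uniqueness argument in the manner of Bardos et al. (1992). By compactness, the closed $\delta$-neighbourhood $M_\delta$ of $M$ contains no chain for some $\delta>0$.

*Step 1.* We show that

$$|u|_{-\nu}^2\le C\big(\|Au\|^2+|u|_{-\nu-1}^2\big). \tag{9}$$

Otherwise there are $u_k$, supported on $\bar B(0,R)$, with $|u_k|_{-\nu}=1$ and $\varepsilon_k^2:=\|Au_k\|^2+|u_k|_{-\nu-1}^2\to0$. Fix $0\neq\chi\in C_c^\infty(B(0,\delta))$. For $\tau\in\mathbb R^d$, put
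$$u_{k,\tau}=(e^{i\tau\cdot x}u_k)*\chi,\qquad v_{k,\tau}=\big(e^{i\tau\cdot x}(u_k*g)\big)*\chi .$$
Then $u_{k,\tau}^{ft}(t)=u_k^{ft}(\tau+t)\chi^{ft}(t)$. The inequality $\langle\tau+t\rangle\le\sqrt2\langle\tau\rangle\langle t\rangle$ and the rapid decay of $\chi^{ft}$ give, for fixed $p$ and $s$,
$$\int\langle\tau\rangle^{-2p}\,|u_{k,\tau}|_s^2\,d\tau\asymp|u_k|_{-p}^2 .$$
Parseval's identity in $\tau$ gives
$$\int|v_{k,\tau}(x)|^2d\tau=(2\pi)^d\int|(u_k*g)(y)|^2|\chi(x-y)|^2dy .$$
For $x\notin M_\delta$ only points $y\notin M$ contribute, so $\int\|v_{k,\tau}\|^2_{L_2(M_\delta^c)}d\tau\le C\varepsilon_k^2$.

Hence the integral over $\tau$ of
$$\langle\tau\rangle^{-2\nu}|u_{k,\tau}|^2_{\nu+1}+\varepsilon_k^{-2}\|v_{k,\tau}\|^2_{L_2(M_\delta^c)}+\varepsilon_k^{-2}\langle\tau\rangle^{-2\nu-2}|u_{k,\tau}|_0^2$$
is strictly less than that of $K\langle\tau\rangle^{-2\nu}|u_{k,\tau}|_0^2$, for some $K$ independent of $k$. The strict inequality must hold between the integrands at some point $\tau_k$. Define
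$$U_k=u_{k,\tau_k}/|u_{k,\tau_k}|_0,\qquad V_k=\langle\tau_k\rangle^\nu v_{k,\tau_k}/|u_{k,\tau_k}|_0 .$$
Then
$$|U_k|_0=1,\qquad |U_k|_{\nu+1}^2\le K,\qquad \|V_k\|_{L_2(M_\delta^c)}\to0,\qquad|\tau_k|\to\infty .$$

We have $V_k^{ft}(t)=\langle\tau_k\rangle^\nu g^{ft}(\tau_k+t)U_k^{ft}(t)$, and the multiplier is at most $C\langle t\rangle^\nu$ in modulus. So $|V_k|_1\le C$. All $U_k$ and $V_k$ are supported on one ball. By Rellich's theorem, along a subsequence, $U_k\to U\ne0$ and $V_k\to V$ in $L_2$, and the Fourier transforms converge pointwise. We may take $V=0$ off $M_\delta$.

We may also assume that $\tau_k/|\tau_k|\to\omega$, and that $a|\tau_k|-\varphi\to\theta$ modulo $\pi$. Since $|\tau_k+t|-|\tau_k|\to\omega\cdot t$, condition (2) yields
$$C_1|\sin(a\omega\cdot t+\theta)|^\mu|U^{ft}(t)|\le|V^{ft}(t)|\le C_2|\sin(a\omega\cdot t+\theta)|^\mu|U^{ft}(t)| .$$
The left inequality shows that $V\ne0$. By the right one, the derivatives of $V^{ft}$ of order $l<\mu$ in direction $\omega$ vanish on the hyperplanes $a\omega\cdot t+\theta\in\pi\mathbb Z$. Uniqueness of the Fourier transform on $\omega^\perp$ gives, for almost all $x'\in\omega^\perp$,
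$$\int y^lV(x'+y\omega)e^{-i\theta y/a}e^{i\pi my/a}dy=0,\qquad m\in\mathbb Z .$$
Up to a constant, these are the Fourier coefficients of the $2a$-periodization of $y^lV(x'+y\omega)e^{-i\theta y/a}$. Thus, for almost all $(x',y)$,
$$\sum_{j\in\mathbb Z}(y+2aj)^le^{-2ij\theta}\,V\big(x'+(y+2aj)\omega\big)=0,\qquad 0\le l<\mu .$$
At most $\mu$ of the points in this sum lie in $M_\delta$. Vandermonde matrices are invertible, so $V$ vanishes at all of them. Hence $V=0$, a contradiction.

*Step 2.* Suppose that the lemma fails, and take $u_k$ with $|u_k|_{-\nu}=1$ and $\|Au_k\|\to0$. A subsequence converges weakly in $H^{-\nu}$, and strongly in $H^{-\nu-1}$, to a compactly supported distribution $u$. Then $u*g=0$ off $M$, and $u\ne0$ by (9).

Consider the functions $w=u*\chi$ with $\chi\in C_c^\infty(B(0,\delta))$. They form an infinite-dimensional space, because $u^{ft}$ is a non-zero entire function. Each satisfies $w*g=0$ off $M_\delta$. Step 1, applied to $M_\delta$ and $R+\delta$, gives $|w|_{-\nu}\le C|w|_{-\nu-1}$ on this space. By Rellich's theorem its unit ball is precompact, which is impossible. ∎

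**Proof of Theorem 1:** Put $\Delta=\hat f-f$ and $T=n^{1/(2\beta+2\nu+d)}$. By (6), Lemma 2 and (5),
$$E\|\Delta\|^2\le CT^{2\nu}E\|A\Delta\|^2+CT^{-2\beta}E\|\Delta\|_\beta^2\le CT^{-2\beta}.$$

For the lower bound, take a real $0\ne\chi\in C_c^\infty((0,1)^d)$ whose moments up to order $\lceil\nu\rceil$ vanish. With $J=\lceil T\rceil$, consider
$$f_\theta(x)=cJ^{-\beta}\sum_{k\in\{0,\dots,J-1\}^d}\theta_k\,\chi(Jx-k),\qquad\theta_k\in\{0,1\}.$$
We have $|f_\theta|_s\le CcJ^{s-\beta}$ for integers $s\ge0$, and hence for $s=\beta$ by interpolation. So $f_\theta\in\mathcal F$ for small $c$.

Changing one $\theta_k$ changes $f_\theta$ by a function with squared norm of order $J^{-2\beta-d}$. The Kullback–Leibler distance between the two laws is at most
$$CnJ^{-2\beta-2d}\int|t|^{-2\nu}|\chi^{ft}(t/J)|^2dt\le CnJ^{-2\beta-2\nu-d}\le C .$$
Assouad's lemma (Tsybakov (2009), Chapter 2) gives $\mathcal R_n\ge cJ^d\cdot J^{-2\beta-d}$. ∎

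The next two proofs use classical facts on Bessel functions (Watson (1944), Chapters VII and XV). Let $g=g_{a,\mu}$ and $r=\mu a$. Then $g^{ft}(t)=G(|t|)$, where
$$G(s)=\Big[\Gamma(d/2+1)\,\big(2/(as)\big)^{d/2}J_{d/2}(as)\Big]^\mu$$
is even and entire, and has only real zeros. The decomposition into Hankel functions gives, for $\operatorname{Re}s\ge0$ and $s\neq0$,

$$G(s)=\big(e^{ias}b_+(s)+e^{-ias}b_-(s)\big)^\mu,\qquad b_\pm(s)=c_\pm s^{-(d+1)/2}\big(1+O(1/|s|)\big)\ \text{ as }|s|\to\infty. \tag{10}$$

Here $b_\pm$ are holomorphic and $|c_+|=|c_-|>0$. From these facts and $\operatorname{supp}g=\bar B(0,r)$ we get

$$|G(s)|\le e^{r|\operatorname{Im}s|}\ \text{ on }\mathbb C,\qquad |G(s)|\ge c(1+|s|)^{-\nu}e^{r|\operatorname{Im}s|}\ \text{ for }|\operatorname{Im}s|\ge1 . \tag{11}$$

**Proof of Lemma 3:** We pass from radial test functions to polynomials, as in the uniqueness proof of Agranovsky & Kuchment (2011). Instead of vanishing, we propagate exponential smallness after Gaussian smoothing. That device comes from quantitative unique continuation; see Laurent & Léautaud (2019).

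*Step 1: division with remainder.* Let $\rho>0$ and $m=\lceil\nu\rceil+2$. We claim that every radial $\psi\in C^m(\mathbb R^d)$ supported on $\bar B(0,r+\rho)$ can be written as

$$\psi=g*\kappa+q,\qquad\operatorname{supp}\kappa\subseteq\bar B(0,\rho),\quad\operatorname{supp}q\subseteq\bar B(0,r), \tag{12}$$

with distributions $\kappa,q$ whose Fourier transforms are bounded by $C\|\psi\|_{C^m}$ on $\mathbb R^d$.

Let $\|\psi\|_{C^m}=1$, and write $\psi^{ft}(t)=\Psi(|t|)$ with $\Psi$ even and entire. Integration by parts gives $|\Psi(s)|\le C(1+|s|)^{-m}e^{(r+\rho)|\operatorname{Im}s|}$. By (11), the quotient $\Phi=\Psi/G$ satisfies
$$|\Phi(s)|\le C(1+|s|)^{-2}e^{\rho|\operatorname{Im}s|},\qquad|\operatorname{Im}s|\ge1 .$$
For $b\ge1$ and $|\operatorname{Im}s|\neq b$, put
$$\Lambda_b(s)=\frac1{2\pi i}\int_{\partial\{|\operatorname{Im}\sigma|<b\}}\frac{\Phi(\sigma)}{\sigma-s}\,d\sigma .$$
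By Cauchy's theorem, $\Lambda_b(s)$ does not depend on $b$ as long as $b>|\operatorname{Im}s|$. This defines an even entire function $\Lambda$, and $\Lambda=\Phi+\Lambda_1$ for $|\operatorname{Im}s|>1$.

For $|\operatorname{Im}s|\le2$, the function $\Lambda=\Lambda_3$ is bounded. For $|\operatorname{Im}s|\ge2$, the function $\Lambda_1$ is bounded and $\Psi-G\Lambda=-G\Lambda_1$. Hence, on $\mathbb C$,
$$|\Lambda(s)|\le Ce^{\rho|\operatorname{Im}s|},\qquad|(\Psi-G\Lambda)(s)|\le Ce^{r|\operatorname{Im}s|}.$$
Substitute $s=\sqrt{t\cdot t}$ with $t\in\mathbb C^d$. By evenness we obtain entire functions of $t$, and $|\operatorname{Im}s|\le|\operatorname{Im}t|$. By the Paley–Wiener–Schwartz theorem, they are the Fourier transforms of distributions $\kappa$ and $q$ as in (12).

*Step 2: exponential smallness.* For $T\ge1$, let
$$\mathcal U_T=\{u\in L_2(Q):\ \|u\|\le1,\ \|Au\|\le e^{-T}\}.$$
For $u\in\mathcal U_T$, define the entire functions
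$$F(z)=\int e^{-T(z-y)\cdot(z-y)/2}u(y)\,dy,\qquad H=F*g .$$
The kernel has modulus $\exp\{T(|\operatorname{Im}z|^2-|\operatorname{Re}z-y|^2)/2\}$. Therefore

$$|F(z)|\le Ce^{T(|\operatorname{Im}z|^2-\operatorname{dist}(\operatorname{Re}z,Q)^2)/2},\qquad |H(z)|\le Ce^{T|\operatorname{Im}z|^2/2}\Big(e^{-T}+e^{-T\operatorname{dist}(\operatorname{Re}z,M)^2/2}\Big). \tag{13}$$

We call $F$ *negligible* at $x\in\mathbb R^d$ if there are $c,C>0$ and a complex neighbourhood of $x$ on which $|F|\le Ce^{-cT}$ for all $T\ge1$ and all $u\in\mathcal U_T$. Let $Z$ be the open set of these points. By (13), $Z\supseteq\mathbb R^d\setminus Q$, and $H$ is negligible at every $x\notin M$. In Steps 3 and 4 we prove the implication

$$\bar B(x_0,r)\subseteq Z,\quad\bar B(x_0,\rho)\cap M=\emptyset\quad\Longrightarrow\quad B(x_0,r+\rho)\subseteq Z . \tag{14}$$

We translate coordinates so that $x_0=0$, and put $R=r+\rho$.

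*Step 3: moments.* By compactness, there are $\eta\in(0,1)$ and $c_0>0$ such that $|F|\le Ce^{-c_0T}$ within complex distance $4\eta$ of $\bar B(0,r)$, and $|H|\le Ce^{-c_0T}$ within complex distance $4\eta$ of $\bar B(0,\rho)$.

For $\psi$ as in Step 1 we have $F*\psi=H*\kappa+F*q$. The Fourier transforms of $\kappa$ and $q$ are bounded. So, after inserting a cutoff, their action on a function is controlled by its derivatives up to order $d+1$ on $B(0,\rho+\eta)$ and $B(0,r+\eta)$, respectively. Cauchy's estimates give

$$|(F*\psi)(z)|\le C\|\psi\|_{C^m}e^{-c_0T},\qquad|z|\le2\eta . \tag{15}$$

We apply this to
$$w_j(y)=\frac{(R^2-|y|^2)_+^j}{2^jj!},\qquad j>m .$$
These functions satisfy $\partial_iw_{j+1}=-y_iw_j$ and $\|w_j\|_{C^m}\le K^j/j!$ for some $K\ge1$. Fix $|z|\le\eta$ and an integer $N\ge1$. For multi-indices $p,\gamma$, put
$$\Xi(p,\gamma,j)=\int(\partial^\gamma F)(z+y)\,y^pw_j(y)\,dy .$$
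For $|\gamma|\le N$, we use (15), Cauchy's estimates, $\gamma!\le N^{|\gamma|}$ and $1/j!\le e^NN^{-j}$ to obtain
$$|\Xi(0,\gamma,j)|\le\Theta K^jN^{|\gamma|-j},\qquad\Theta=Ce^{-c_0T}\big(e\sqrt d/\eta\big)^N .$$
Let $1_i$ denote the $i$th unit multi-index. Integration by parts gives
$$\Xi(p+1_i,\gamma,j)=\Xi(p,\gamma+1_i,j+1)+p_i\,\Xi(p-1_i,\gamma,j+1).$$
Since $p_i\le N$, induction on $|p|$ yields
$$|\Xi(p,\gamma,j)|\le\Theta(2K)^{|p|}K^jN^{|\gamma|-j},\qquad|p|+|\gamma|\le N,\ \ j>m .$$
In particular, with $w=w_{m+1}$ and constants $C$, $K_1\geq 1$ independent of $N$,

$$\Big|\int F(z+y)\,y^pw(y)\,dy\Big|\le CK_1^Ne^{-c_0T},\qquad|p|\le N . \tag{16}$$

*Step 4: polynomial approximation.* Let $\sigma\in(0,\eta)$ and $|z|\le\sigma$. Consider the Fourier coefficients $a_k$, $k\in\mathbb Z^d$, of the function
$$\vartheta\mapsto F\big(z+R(\cos\vartheta_1,\dots,\cos\vartheta_d)\big).$$
Shift each $\vartheta_i$ by $\pm i\sigma$ and use (13). With $K_2=(1+2\sqrt dR)^2/2$, this gives
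$$|a_k|\le C\exp\big(K_2\sigma^2T-\sigma|k|_1\big).$$
The Fourier series is the Chebyshev expansion of $y\mapsto F(z+y)$ on $[-R,R]^d$. Its part with $|k|_1\le N$ is a polynomial $S$ of degree at most $N$, and
$$|F(z+y)-S(y)|\le C_\sigma e^{K_2\sigma^2T-\sigma N/2},\qquad y\in[-R,R]^d .$$
The absolute coefficients of the $k$th Chebyshev polynomial sum to at most $3^k$. So those of $S$ sum to at most $C_\sigma K_3^Ne^{K_2\sigma^2T}$, where $K_3=3\max(1,1/R)$.

Write $|F|^2=F\,\overline{(F-S)}+F\bar S$. By (13) and (16),
$$\int|F(z+y)|^2w(y)\,dy\le C_\sigma e^{2K_2\sigma^2T}\Big(e^{-\sigma N/2}+(K_1K_3)^Ne^{-c_0T}\Big).$$
Take $N=\lceil6K_2\sigma T\rceil$. Then the first term is at most $C_\sigma e^{-K_2\sigma^2T}$. The constants $c_0,K_1,K_2,K_3$ do not depend on $\sigma$, so we can fix $\sigma$ so small that the second term is at most $C_\sigma e^{-c_0T/2}$.

Now integrate over $z=iy'$ with $y'\in\mathbb R^d$, $|y'|\le\sigma$. The function $|F|^2$ is subharmonic on $\mathbb C^d$, and $w$ is positive on $B(0,R)$. The mean value inequality proves (14).

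*Step 5: conclusion.* Join $x\in D_\infty$, by a path in $D_\infty$, to a point at distance greater than $r$ from $Q$. Let $\rho$ be less than the distance from the path to $M$. Start at the far end and apply (14) in steps shorter than $\rho$. This gives $\bar B(x,r)\subseteq Z$. Thus $Z$ contains every point at distance less than $r$ from $D_\infty$.

If $\varrho(M)<r$, then $Z=\mathbb R^d$. Compactness and (13) give $\|F\|_{L_1(\mathbb R^d)}\le Ce^{-cT}$. Since
$$F^{ft}(t)=(2\pi/T)^{d/2}e^{-|t|^2/(2T)}u^{ft}(t),$$
we get $|u^{ft}(t)|\le Ce^{-cT}$ for $|t|\le cT$ and $u\in\mathcal U_T$, with a smaller $c$. The stated inequality follows on dividing a general $u\neq0$ by $\|u\|+e^T\|Au\|$.

If $\varrho(M)\le r$, the complement of $Z$ lies in $\{x:\operatorname{dist}(x,D_\infty)=r\}$. Every point of this set lies on the boundary of an open ball that misses the set. So the set has no density point and is null. Now let $Au=0$ and $\|u\|\le1$. Then $u\in\mathcal U_T$ for all $T$, and $(T/2\pi)^{d/2}F\to u$ in $L_2$. Hence $u=0$ almost everywhere on $Z$, which proves injectivity. ∎

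**Proof of Theorem 2:** (a) We first locate a wave packet. Let $|\omega|=1$, $x_*\in\mathbb R^d$ and $\ell\in\mathbb R$. Let $b$ be bounded and holomorphic on a half-plane $\operatorname{Re}s>s_0$. For large $T$, put
$$p_T(t)=e^{it\cdot x_*}\,e^{-|t-T\omega|^2/(2T)}\,1_{\{|t-T\omega|\le T/20\}},$$
and define $\phi$ by $\phi^{ft}(t)=p_T(t)e^{i\ell|t|}b(|t|)$. We claim that, for each $\delta>0$,

$$\sup\big\{|\phi(x)|:\ |x-x_*-\ell\omega|\ge\delta\big\}\le Ce^{-cT}. \tag{17}$$

Let $y=x_*+\ell\omega-x$, $s(\xi)=\sqrt{(\omega+\xi)\cdot(\omega+\xi)}$ and $\gamma(\xi)=s(\xi)-1-\omega\cdot\xi$. Fourier inversion with $t=T(\omega+\xi)$ gives
$$\phi(x)=\Big(\frac T{2\pi}\Big)^d\int_{|\xi|\le1/20}e^{T\Omega(\xi)}\,b\big(Ts(\xi)\big)d\xi,\qquad\Omega(\xi)=i(\omega+\xi)\cdot y+i\ell\gamma(\xi)-\frac{\xi\cdot\xi}2 .$$
For complex $|\xi|\le1/10$, the function $s$ is holomorphic with $\operatorname{Re}s\ge1/2$, and $|\nabla\gamma(\xi)|\le C|\xi|$. Also, $\gamma$ is real at real points. Put $\hat y=y/|y|$. For real $|\xi|\le1/20$ and $0\le\sigma\le1/20$ we obtain
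$$\operatorname{Re}\Omega(\xi+i\sigma\hat y)\le-\sigma\delta-\frac{|\xi|^2}2+C\sigma(|\xi|+\sigma)\le-\sigma\delta-\frac{|\xi|^2}4+C\sigma^2 .$$
This is at most $-\sigma\delta/2-|\xi|^2/4$ when $\sigma\le\sigma_0$, for a small $\sigma_0>0$.

On each chord of the ball $|\xi|\le1/20$ parallel to $\hat y$, replace the integral by that over the other three sides of the rectangle with height $i\sigma_0\hat y$. On the top side, $\operatorname{Re}\Omega\le-\sigma_0\delta/2$. On the two vertical sides, $\operatorname{Re}\Omega\le-1/1600$. This proves (17). We say that $\phi$ is *located* at $x_*+\ell\omega$.

Let $x_j=x_0+2ak_j\omega$, $0=k_0<\dots<k_\mu$, be a chain in the interior of $M$, and take $P,\tilde P$ from (7). Put $x_*=x_0+\mu a\omega$ and
$$\zeta(s)=-e^{2ias}\,b_+(s)/b_-(s).$$
By (10), $G=e^{-i\mu as}b_-^\mu(1-\zeta)^\mu$. Moreover, $b_-$ and $b_+/b_-$ are bounded and holomorphic for large $\operatorname{Re}s$. Define $\psi$ by
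$$\psi^{ft}(t)=p_T(t)\,\tilde P\big(\zeta(|t|)\big).$$
Then $\psi$ is a combination of packets located at $x_0+(\mu+2k)a\omega$, $0\le k\le k_\mu-\mu$. These points lie on the segment from $x_0$ to $x_\mu$, hence in the interior of $Q$. On the other hand, (7) gives
$$(\psi*g)^{ft}(t)=p_T(t)\,e^{-i\mu a|t|}\,b_-(|t|)^\mu\sum_{j=0}^\mu c_j\,\zeta(|t|)^{k_j}.$$
So $\psi*g$ is a combination of packets located at $x_0,\dots,x_\mu$. By (17), $\psi$ is uniformly $O(e^{-cT})$ off $Q$, and $\psi*g$ is uniformly $O(e^{-cT})$ off $M$. Consequently $\|A(1_Q\psi)\|\le Ce^{-cT}$.

Near $x_*$, only the packet with $k=0$ matters, and its coefficient is $\tilde P(0)=1$. On a fixed small ball around $x_*$ we thus have
$$|\psi(x)|=(T/2\pi)^{d/2}e^{-T|x-x_*|^2/2}+O(e^{-cT}).$$
Hence $\|1_Q\psi\|\ge cT^{d/4}$. From the definition, $|\psi|_\beta\le CT^{\beta+d/4}$.

Let $u$ be the real or the imaginary part of $cT^{-\beta-d/4}1_Q\psi$, whichever has the larger norm. For small $c$ we have $u\in\mathcal F$, and
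$$\|u\|\ge cT^{-\beta},\qquad\|Au\|\le Ce^{-cT}.$$
Take $T$ to be a large multiple of $\ln n$ and apply (8).

(b) Let $\varrho(M)<\mu a$, $\Delta=\hat f-f$ and $T=\frac12\ln(1/\alpha)\asymp\ln n$. Inequality (6), with $cT$ in place of $T$, and Lemma 3 give
$$E\|\Delta\|^2\le CT^de^{-2cT}E\big(\|\Delta\|^2+\alpha^{-1}\|A\Delta\|^2\big)+CT^{-2\beta}E\|\Delta\|_\beta^2 .$$
By (5), this is $O(T^{-2\beta})$.

If $\varrho(M)=\mu a$, then $A$ is injective on $L_2(Q)$. As $H^\beta(Q)$ is compactly embedded in $L_2(Q)$, for each $\varepsilon>0$ there is a $C_\varepsilon$ with $\|u\|\le\varepsilon\|u\|_\beta+C_\varepsilon\|Au\|$. Uniform consistency follows from (5).

(c) Any $0\ne u\in\mathcal F$ supported close enough to the centre of the ball has $Au=0$. Apply (8). ∎

**Proof of Theorem 3:** Let $\mathsf Su(x)=u(x-2a)$. For $h=u*g$ we have

$$h^{(\mu)}(x)=(2a)^{-\mu}\big[(1-\mathsf S)^\mu u\big](x+\mu a). \tag{18}$$

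(a) Let $x_0+2ak_j$, $0\le j\le\mu$, be a chain in the interior of $M$, and take $P,\tilde P$ from (7). Let $0\ne\chi\in C_c^\infty$ be real and supported close to $x_0$. Put
$$u(x)=\big[\tilde P(\mathsf S)\chi^{(\mu)}\big](x-\mu a).$$
Then $u\ne0$ is smooth and supported on $(-\pi,\pi)$. By (18), $u*g=(2a)^{-\mu}P(\mathsf S)\chi$, since both sides have compact support and the same $\mu$th derivative. This function is supported on $M$, so $Au=0$.

(b) For all but finitely many $x\in[0,2a)$, at most $\mu$ of the points $x+2ak$ lie in $M$. By (18), the sequence $\big(h^{(\mu)}(x+2ak)\big)_k$ is a multiple of the $\mu$th difference of the finite sequence $\big(u(x+\mu a+2ak)\big)_k$.

The $\mu$th difference of a non-zero finite sequence is non-zero and annihilates all polynomials of degree less than $\mu$. It therefore has at least $\mu+1$ non-zero entries. So the difference map remains injective after the entries in $M$ are deleted. Only finitely many such matrices occur as $x$ varies. Integration over $x$ gives
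$$\|u\|\le C\|h^{(\mu)}\|_{L_2(\mathbb R\setminus M)} .$$

Remove the points $\pm\pi+a\mathbb Z$ from $[-\pi-\mu a,\pi+\mu a]\setminus M$. Finitely many intervals remain. On each such interval $J$, (18) gives $\|h\|_{H^{\mu+\beta}(J)}\le C\|u\|_\beta$. The interpolation inequality
$$\|h\|_{H^\mu(J)}\le C\big(T^\mu\|h\|_{L_2(J)}+T^{-\beta}\|h\|_{H^{\mu+\beta}(J)}\big)$$
then yields $\|u\|\le CT^\mu\|Au\|+CT^{-\beta}\|u\|_\beta$. Take $u=\hat f-f$ and $T=n^{1/(2\beta+2\mu+1)}$, and use (5) with $\nu=\mu$. ∎

**Proof of Corollary 1:** The complement of $M$ is connected, and $\varrho(M)=\delta a<a$. Measure lengths in units of $2a$. If two spots have centres at distance $s$, then $s>\delta$. The distances between their points fill $[s-\delta,s+\delta]$, and those between their interior points fill $(s-\delta,s+\delta)$.

(a) The centres lie in a disc of radius $\lambda$. By Konyagin's bound, some distance $s$ differs from an integer by less than $\delta$. That integer is positive, as $s>\delta$. So the interior of $M$ contains a chain, and Theorem 2(a) and (b) apply.

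(b) Apply Sárközy's theorem with $\varepsilon/2$. It provides a $\delta_0>0$ and, for large $\lambda$, at least $\lambda^{1/2-\varepsilon}$ points in $\bar B(0,\lambda/3)$ whose distances differ from every integer by at least $\delta_0$. For $\delta<\delta_0$, the spots with these centres are disjoint and lie in $Q$, and their union contains no chain. Theorem 1 applies with $d=2$ and $\nu=3/2$. ∎

## References

1. Agranovsky, M. & Kuchment, P. (2011), The support theorem for the single radius spherical mean transform, *Mem. Differential Equations Math. Phys.* **52**, 1–16; arXiv:0905.1310.
2. Bardos, C., Lebeau, G. & Rauch, J. (1992), Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* **30**, 1024–1065.
3. Belomestny, D. & Goldenshluger, A. (2021), Density deconvolution under general assumptions on the distribution of measurement errors, *Ann. Statist.* **49**, 615–649.
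4. Beurling, A. (1989), *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis*, Birkhäuser, Boston.
5. Delaigle, A. & Meister, A. (2011), Nonparametric function estimation under Fourier-oscillating noise, *Statist. Sinica* **21**, 1065–1092.
6. Groeneboom, P. & Jongbloed, G. (2003), Density estimation in the uniform deconvolution model, *Statist. Neerlandica* **57**, 136–157.
7. Hall, P. & Meister, A. (2007), A ridge-parameter approach to deconvolution, *Ann. Statist.* **35**, 1535–1558.
8. John, F. (1955), *Plane Waves and Spherical Means Applied to Partial Differential Equations*, Interscience, New York.
9. Johnstone, I.M. & Raimondo, M. (2004), Periodic boxcar deconvolution and Diophantine approximation, *Ann. Statist.* **32**, 1781–1804.
10. Konyagin, S.V. (2001), On distances between points in the plane, *Math. Notes* **69**, 578–581.
11. Laurent, C. & Léautaud, M. (2019), Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, *J. Eur. Math. Soc.* **21**, 957–1069.
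12. Meister, A. (2008), Deconvolution from Fourier-oscillating error densities under decay and smoothness restrictions, *Inverse Problems* **24**, 015003; Preprint 2007/001, Universität Stuttgart.
13. Pensky, M. (2013), Spatially inhomogeneous linear inverse problems with possible singularities, *Ann. Statist.* **41**, 2668–2697.
14. Sárközy, A. (1976), On distances near integers I, II, *Studia Sci. Math. Hungar.* **11**, 37–50, 105–111.
15. Simões, M., Almeida, L.B., Bioucas-Dias, J. & Chanussot, J. (2016), A framework for fast image deconvolution with incomplete observations, arXiv:1602.01410.
16. Stefanov, P. & Uhlmann, G. (2012), The geodesic X-ray transform with fold caustics, *Anal. PDE* **5**, 219–260.
17. Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.
18. Volchkov, V.V. (2003), *Integral Geometry and Convolution Equations*, Kluwer, Dordrecht.
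19. Watson, G.N. (1944), *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press.
20. Wolf, J.K. (1983), Redundancy, the discrete Fourier transform, and impulse noise cancellation, *IEEE Trans. Commun.* **31**, 458–461.
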